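# Optimal Tracking of Allocations in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking step of best-arm identification algorithms in linear bandits, which turns fractional allocations into arm draws. We measure its cost by the *lag*, the number of further draws needed for the covariates matrix to dominate the matrix prescribed by the allocations. The usual tracking rule can have a lag proportional to the number of arms, even in the plane. We show that if the allocation is set $B$ times, the optimal lag in dimension $d$, in the worst case over all arm sets and horizons, is of order
$$d^{3/2}\sqrt{\min(B,d)}.$$
The upper bound is attained by deterministic online rules, and the lower bound holds on every run of every rule. Lazy updates thus make tracking strictly cheaper. We also show that, at low noise, $d^{3/2}$ is the exact order of the worst-case gap between the instance-specific lower bound and the achievable sample complexity.

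## 1 Introduction

In best-arm identification with fixed confidence in linear bandits [2], a learner draws arms from a set of $K$ vectors in $\mathbb R^d$ until it can name the best one with a prescribed risk. The sample complexity lower bound [3] is the value of an optimization problem over fractional allocations. Algorithms that follow the track-and-stop principle [4] estimate an optimal allocation, and rely on a *tracking rule* to turn their estimates into draws.

Jedra and Proutiere [1] showed that the allocation can be updated lazily, and that the stopping threshold need not depend on $K$. Their tracking rule, however, still works arm by arm. Its error bound [1, Lemma 6] grows with the number of arms that have ever received weight. Yet the stopping statistic depends on the numbers of draws only through a $d\times d$ matrix. They also point out that phase-based algorithms pay $d^2$ extra rounds for rounding. It is then natural to ask what tracking pays. How many rounds must be lost in turning allocations into draws, and does the answer depend on how lazy the algorithm is?

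In this paper, we answer these questions up to universal constants. A fixed allocation can be tracked forever with a lag of order $d^{3/2}$. If the allocation is set $B$ times, the optimal lag grows as $d^{3/2}\sqrt B$, and it saturates at $d^2$ when $B$ reaches $d$. In the worst case, a loss of $d^2$ rounds is therefore unavoidable with frequent updates, and avoidable with rare ones.

We also show that the $d^{3/2}$ term is a real part of the sample complexity. When the noise and the risk vanish together, the lower bound of [3] can always be reached within $O(d^{3/2})$ rounds, and on some instances no algorithm comes closer.

**Related work.** The tracking rule of [1, 4, 5] draws the arm with the largest deficit. It keeps every count within $O(\log K)$ of its target [6], which leads to a term of order $K\log K$ in the analysis of [5]. Phase-based algorithms [2, 7] use the rounding procedure of [8], whose cost is the size of the support, up to order $d^2$.

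Spectral rounding [9, 10] treats one allocation and one budget $t\ge d$ known in advance. It loses $O(\sqrt{dt})$ draws, and integrality gaps of this order are given in [11]. Applied to the fractional parts of a sparse allocation, it loses $O(d^{3/2})$ draws, so we claim no novelty for this exponent at a single known budget. Used phase by phase, it gives $O(Bd^{3/2})$ at the ends of the phases. Our rule gives $O(\sqrt B\,d^{3/2})$ in every round, without knowing the update times.

Tracking is also a matrix version of the chairman assignment problem [13]. For a general polytope, the greedy rule has a bounded error, with a bound that depends on the polytope [14]. The Steinitz lemma [15] and its sharp Euclidean form [16] give horizon-free bounds offline. For rank-one matrices, the latter gives a Frobenius error of order $d$, and the generic conversion of this error into a lag gives $O(d^2)$. In online vector balancing [17], a square-root lower bound is immediate, because the player only chooses the sign of the vector presented. That argument fails for a tracking rule, which knows all the arms and may draw any of them at any time. We know of no earlier lower bound for tracking that grows with the number of updates.

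Our proofs borrow barrier potentials from spectral sparsification [12], repeated halving from discrepancy theory [18], invariant regions from [14], and Minty's device of adding the identity to a monotone map [19].

## 2 Model and Objective

Let $\mathcal A$ be a set of $K$ arms spanning $\mathbb R^d$, with $d\ge2$, and let $\Lambda$ be the simplex on $\mathcal A$. For $x\in\mathbb R^{\mathcal A}$, write
$$A(x)=\sum_{a\in\mathcal A}x_a\,aa^\top .$$

In round $t\ge 1$, a *tracking rule* observes an allocation $w(t)\in\Lambda$ and draws an arm $a_t\in\mathcal A$, possibly at random. The allocation may depend on the previous draws. Let $N(t)$ be the vector of numbers of draws after $t$ rounds, and let $W(t)=\sum_{s\le t}w(s)$. A *phase* is a run of rounds with a constant allocation. The number of phases started by round $t$ is
$$B(t)=1+\#\{2\le s\le t: w(s)\ne w(s-1)\}.$$

**Definition 1 (Lag).** The lag in round $t$ is
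$$\ell(t)=\min\big\{\mathbf 1^\top y:\ y\in\mathbb N^{\mathcal A},\ A(N(t)+y)\succeq A(W(t))\big\}.$$

**Definition 2 (Optimal lag).** $L(d,B)$ is the smallest number $L$ with the following property. For every finite arm set in $\mathbb R^d$, some rule guarantees $\ell(t)\le L$ for all allocation sequences and all $t$ with $B(t)\le B$.

Our objective is to determine $L(d,B)$.

The usual rule, $a_t\in\arg\min_a(N_a(t-1)-W_a(t))$, gives no bound on this quantity. Take the $K=2n$ arms $c_je_1$ and $c_je_2$ in the plane, with distinct $c_1,\dots,c_n\in[1,2]$. Give each arm of the first group the fixed weight $2/(3n)$, and each arm of the second the weight $1/(3n)$. The first $n$ draws all come from the first group, while $e_2^\top A(W(n))e_2\ge n/3$. Hence $\ell(n)\ge K/24$.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line. Let
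$$p=\min\{K,\ d(d+1)/2+1\},\qquad\text{so that}\quad d\le p\le d^2 .$$
By Carathéodory's theorem, every $x\in\mathbb R_+^{\mathcal A}$ has a *sparse version*: a vector $x'\ge0$ with at most $p$ nonzero entries, $A(x')=A(x)$ and $\mathbf 1^\top x'=\mathbf 1^\top x$.

## 3 The optimal lag

Our main result is the following.

**Theorem 1.** *For all $d\ge2$ and $B\ge1$,*
$$c\,d^{3/2}\sqrt{\min(B,d)}\ \le\ L(d,B)\ \le\ 103\,d^{3/2}\sqrt{\min(B,d)} .$$

It combines the lower bound of Theorem 2 with the rules of Theorem 3 and Proposition 1.

### 3.1 Lower bound

The results of this subsection are proved in Appendix A.

**Theorem 2.** *Let $d\ge2$ and $1\le B\le d$. There exist a set of at most $d^2e^{CB}$ arms of equal norm in $\mathbb R^d$, and an adaptive choice of allocations with at most $B$ phases, such that on every run of every tracking rule,*
$$\max_{t\le Bd^2}\ell(t)\ \ge\ c\,d^{3/2}\sqrt B .$$

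The arms are the vectors $(e_i,u)\in\mathbb R^{2m}$, where $1\le i\le m$ and $u$ ranges over a finite set $\mathcal U\subset S^{m-1}$. For such arms, define $D(x)\in(\mathbb R^m)^m$ and a norm on this space by
$$D(x)_i=\sum_{u\in\mathcal U}x_{i,u}\,u,\qquad \|z\|_*=\sum_{i=1}^m\|z_i\| .$$

**Lemma 1.** *If $y\ge0$ and $A(x)\preceq A(y)$, then $\mathbf 1^\top x+\|D(x)\|_*\le2\,\mathbf 1^\top y$. In particular, $\ell(t)\ge\frac12\|D(W(t)-N(t))\|_*$.*

For a fixed allocation, this already gives the right order. Take $m$ even, $\mathcal U=\{e_1,\dots,e_m\}$ and $w$ uniform. At $t=m^2/2$, every entry of $D(W(t)-N(t))$ has absolute value at least $1/2$, so $\ell(t)\ge m^{3/2}/4$.

To make errors accumulate over phases, we must prevent the rule from correcting them with other arms. The next lemma provides a set $\mathcal U$ that has, in many directions, a large and nearly flat face with few other points near it.

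**Lemma 2 (Good directions).** *Let $m\ge6$, $k=\lfloor (m-1)/2\rfloor$ and $\sqrt{2m}\le\zeta\le m$. There exist $h\in(0,1)$, a set $\mathcal U\subset S^{m-1}$ of at most $me^{C\zeta^2/m}$ points, and a set $G\subset S^{m-1}$ of normalized measure at least $e^{-5m}$, such that for every $\theta\in G$ the gaps $\gamma_u=h-\theta^\top u$ satisfy:*

*(a) $\gamma_u\ge0$ for all $u\in\mathcal U$;*

*(b) $\sum_{u\in\mathcal U}e^{-2\zeta\gamma_u}\le16m$;*

*(c) there are distinct $u_1,u_1',\dots,u_k,u_k'\in\mathcal U$ with gaps at most $1/\zeta$, such that the vectors $u_j-u_j'$ span a parallelotope of $k$-dimensional volume at least $4^{-k}$.*

Theorem 2 follows by a packing argument. We consider the set of errors from which a rule can keep its lag small for several more phases. This set must have a large cap in many good directions, and a small set has no room for all these caps.

### 3.2 Tracking with lazy updates

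**Theorem 3.** *For every finite arm set, there is a deterministic tracking rule such that for all allocation sequences and all $t\ge1$,*
$$\sum_{s=1}^{t+\Delta_t}a_sa_s^\top\ \succeq\ \sum_{s=1}^tA(w(s)),\qquad\text{where }\Delta_t=\big\lfloor103\sqrt{p\,d\,B(t)}\big\rfloor .$$
*In particular, $\ell(t)\le\Delta_t$. The rule knows neither the number nor the times of the updates.*

For the exponential update schedule of [1], this is a delay of $O(d^{3/2}\sqrt{\log (2t)})$ rounds.

By the Kiefer–Wolfowitz theorem [20], some $g\in\Lambda$ satisfies $\max_a a^\top A(g)^{-1}a=d$. We take $g$ sparse. A linear change of coordinates preserves the order $\succeq$, so we may assume that $A(g)=I_d/d$ and $\|a\|\le1$ for all arms.

The rule controls the difference $x$ between planned draws and prescribed weights through the potential
$$\Psi_\kappa(x)=\sqrt{\kappa^2+(\mathbf 1^\top x)^2}-\kappa+\operatorname{tr}A(x)-\kappa\log\det\big(I_d+A(x)/\kappa\big).$$
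We set $\Psi_\kappa(x)=\infty$ unless $A(x)\succ-\kappa I_d$. This function is convex and vanishes at $0$. It equals $\kappa\Psi_1(x/\kappa)$, so it is non-increasing in $\kappa$. Since $\log\det(I_d+X)\le\operatorname{tr}X$,
$$\Psi_\kappa(x)<\infty\quad\Longrightarrow\quad A(x)\succ-\kappa I_d\ \text{ and }\ |\mathbf 1^\top x|\le\Psi_\kappa(x)+\kappa. \tag{1}$$

The next two lemmas are proved in Appendix B. In both, $\kappa\ge16$ and $\eta=4/\kappa$.

**Lemma 3 (Rounding one entry).** *Let $\Psi_\kappa(x)<\infty$, $a\in\mathcal A$, $f\in(0,1)$ and $\vartheta\in[-1,1]$. For some $\xi\in\{-f,1-f\}$,*
$$\Psi_\kappa(x+\xi e_a)+\vartheta\xi\le\Psi_\kappa(x)+\eta .$$

**Lemma 4 (Tracking one allocation).** *Let $\Psi_\kappa(x_0)<\infty$, and let $w\in\Lambda$ have at most $p$ nonzero entries. There is a coordinatewise non-decreasing sequence $M(t)\in\mathbb N^{\mathcal A}$ with $M(0)=0$ such that*
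$$\Psi_\kappa(x_0+M(t)-tw)\le\Psi_\kappa(x_0)+26p\eta\qquad\text{for all }t\in\mathbb N .$$

The cost in Lemma 4 is paid once per arm, however long the phase lasts and however unequal the weights are.

**The tracking rule.** Let $\kappa=16\sqrt{p/d}$.

1. *Reserve.* Round the non-integer entries of $2\kappa d\,g$ one at a time, using Lemma 3 with $\vartheta=0$ and starting from the error $x=0$. Call the result $r\in\mathbb N^{\mathcal A}$.
2. *Plan.* When phase $b$ starts, replace its allocation by a sparse version. Apply Lemma 4 with parameter $\kappa\sqrt b$, taking for $x_0$ the current difference between planned draws and cumulated sparse allocations. Follow the resulting sequence until the phase ends. Let $M(t)$ count all draws planned up to round $t$.
3. *Draw.* Let $Q(0)=0$ and $Q(t)=M(t)+\lceil\sqrt{B(t)}\rceil\,r$. In round $t$, append the draws $Q(t)-Q(t-1)$ to a first-in first-out queue, and draw the arm at its head.

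The proof of Theorem 3, also in Appendix B, shows that the queue is never empty.

### 3.3 Tracking with frequent updates

When $B>d$, the linear dependence argument behind the Steinitz lemma [15] does better. Keep a buffer $y(t)\ge0$, with $y(0)=0$. In round $t$, let $z$ be a sparse version of $y(t-1)+w(t)$. Draw an arm $a$ maximizing $z_a$, and set $y(t)=(z-e_a)_+$.

**Proposition 1.** *Under this rule, $\ell(t)\le2p$ for all allocation sequences and all $t$.*

*Proof.* By induction, $A(N(t)+y(t))\succeq A(W(t))$. If $z_a\ge1$, the mass of the buffer is the same as in the previous round. Otherwise all entries of $z$ are below $1$, and the mass is below $p$. Thus $y(t)$ always has mass at most $p$ and at most $p$ nonzero entries. Rounding them up proves the claim. ∎

**Remark 1 (The unit sphere).** When $\mathcal A=S^{d-1}$, the continuous case of [1], the spectral theorem gives sparse versions with $d$ atoms. The same rule then has lag at most $2d$. By Theorem 2, a finite subset of the sphere can force a lag of order $d^2$.

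## 4 Sample complexity analysis

We now let arm $a$ yield independent rewards with distribution $\mathcal N(\mu^\top a,\sigma^2)$, where $\mu$ has a unique best arm $a^\star_\mu$. An algorithm is $\delta$-PAC if, for all such $\mu$, its stopping time $\tau$ is almost surely finite and it errs with probability at most $\delta$. For $x\ge0$, define
$$\psi(\mu,x)=\inf_\lambda\tfrac12(\mu-\lambda)^\top A(x)(\mu-\lambda),\qquad (T^\star_\mu)^{-1}=\max_{w\in\Lambda}\psi(\mu,w),$$
where $\lambda$ ranges over the parameters for which $a^\star_\mu$ is not optimal. Every $\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau]\ge\sigma^2T^\star_\mu\,\mathrm{kl}(\delta,1-\delta)$ [3], with $\mathrm{kl}$ the Bernoulli divergence. The stopping statistic of [1] is $Z(t)=\psi(\hat\mu_t,N(t))$, where $\hat\mu_t$ is the least-squares estimator.

The function $\psi(\mu,\cdot)$ is superadditive and monotone in $A(x)$. Theorem 3 therefore gives a guarantee that holds on every sample path, with no convergence assumption on the allocations.

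**Corollary 1.** *Under the rule of Theorem 3, for all $t$ and all $\mu'$ with a unique best arm,*
$$\psi\big(\mu',N(t+\Delta_t)\big)\ge\sum_{s=1}^t\psi(\mu',w(s)).$$

To separate the cost of integer draws from statistical fluctuations, fix $\beta>0$ and let $\sigma\to0$ with $\delta=e^{-\beta/\sigma^2}$. The lower bound of [3] then tends to $\beta T^\star_\mu$. The next result is proved in Appendix C.

**Theorem 4.** *In this regime:*

*(i) For every finite arm set, there are $\delta$-PAC algorithms such that for all $\mu$,*
$$\mathbb P_\mu\big(\tau\le\beta T^\star_\mu+105\,d^{3/2}\big)\to1 .$$

*(ii) Let $\beta=1/2$ and $d=2m\ge8$. There is an instance $(\mathcal A,\mu)$ on which all $\delta$-PAC algorithms satisfy*
$$\mathbb P_\mu\big(\tau\ge\beta T^\star_\mu+\tfrac12m^{3/2}-3m\big)\to1 .$$

## 5 Conclusion

We have determined, up to universal constants, how many rounds are lost when allocations are turned into draws in linear bandits. The worst-case loss is $d^{3/2}\sqrt{\min(B,d)}$, uniformly in the number of arms and the horizon.

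Two questions remain. First, Theorem 2 uses adversarial allocations, and we do not know whether the plug-in allocations of Lazy Track-and-Stop can be as hard to track. Second, for $d^2\le K\le e^d$ and unrestricted updates, our bounds place the worst-case lag between the orders $d^{3/2}\sqrt{\log(eK/d^2)}$ and $d^2$. The exact dependence on $K$ is open.

## Appendix A. Lower bound

### A.1 Proof of Lemma 1

For $\theta\in(S^{m-1})^m$, let $J$ be the linear map $(v,u)\mapsto\sum_iv_i\theta_i+u$. Then
$$\operatorname{tr}\big(JA(x)J^\top\big)=\sum_{i,u}x_{i,u}\|\theta_i+u\|^2=2\,\mathbf 1^\top x+2\langle\theta,D(x)\rangle .$$
If $A(x)\preceq A(y)$ and $y\ge0$, this is at most $\operatorname{tr}(JA(y)J^\top)\le4\,\mathbf 1^\top y$. Maximizing over $\theta$ gives the first claim. For the second, take $x=W(t)-N(t)$, whose entries sum to zero. ∎

### A.2 Proof of Lemma 2

For a fixed unit vector $\theta$ and $u$ uniform on $S^{m-1}$, the *height* $\theta^\top u$ has density $\varphi(s)=c_m(1-s^2)^{(m-3)/2}$, with $c_m\ge c\sqrt m$. Define $h\in(0,1)$ by
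$$(m-3)h/(1-h^2)=\zeta .$$
Since $\zeta\le2(m-3)$, we have $h^2\le3/4$. Hence $h\ge\zeta/(4m)$, and so $2h\ge1/\zeta$. The slab $[h-1/\zeta,h]$ thus lies in $[-h,h]$, where $\varphi\ge\varphi(h)$. Moreover $\log\varphi$ is concave with slope $-\zeta$ at $h$, so
$$\varphi(s)\le\varphi(h)e^{\zeta(h-s)}\qquad\text{for all }s .$$

Let $\mathcal U$ be a uniform Poisson process on the sphere, with total intensity $\lambda=4m\zeta/\varphi(h)$. We fix $\theta$ and bound from below the probability of (a)–(c).

**Step 1: Heights.** The number of points of height above $h$ has mean at most $4m$. Hence (a) holds with probability at least $e^{-4m}$. The points of height at most $h$ are independent of this event. For these points, each of the following statements fails with probability at most $1/4$.

- The sum $\sum_ue^{-2\zeta\gamma_u}$ is at most $16m$. Indeed, its mean is at most $4m$.
- There are at most $4\lambda$ points, by Markov's inequality.
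- At least $m$ points lie in the slab. Indeed, their number is Poisson with mean at least $4m$, and Chebyshev's inequality applies.

**Step 2: Volume.** Condition on the heights, and select $2k$ points in the slab. Each has the form $s\theta+\sqrt{1-s^2}\,v$ with $\sqrt{1-s^2}\ge1/2$. The vectors $v$ are independent and uniform on the unit sphere of $\theta^\perp$. Reveal the points in the order $u_1',u_1,u_2',u_2,\dots$.

Just before $u_j$ is revealed, let $\Pi$ project onto the orthogonal complement of $\theta$, $u_j'$ and the previous differences $u_i-u_i'$. Its rank is at least $m-k-1\ge(m-1)/2$. The vector $v$ attached to $u_j$ thus satisfies $\mathbb E\|\Pi v\|^2\ge1/2$, which implies $\mathbb P(\|\Pi v\|\ge1/2)\ge1/3$. On this event, $u_j-u_j'$ is at distance at least $1/4$ from the span of the previous differences. Hence (c) holds with conditional probability at least $3^{-k}$.

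**Step 3: Choice of $\mathcal U$.** For each $\theta$, properties (a)–(c) and the bound $|\mathcal U|\le4\lambda$ hold together with probability at least $\frac14e^{-4m}3^{-k}\ge e^{-5m}$. By Fubini's theorem, some realization of $\mathcal U$ satisfies them for a set of directions of measure at least $e^{-5m}$.

Finally, $1-h^2\ge e^{-2h^2}$ and $h\le\zeta/(m-3)$ give $\varphi(h)\ge c\sqrt m\,e^{-2\zeta^2/m}$. Since $\zeta^2\ge2m$, we obtain $4\lambda\le me^{C\zeta^2/m}$. ∎

### A.3 Proof of Theorem 2

Let $\epsilon\in(0,1/3]$ be a small universal constant, fixed at the end. The constants in Steps 1–4 do not depend on it. Let $m=\lfloor d/2\rfloor$.

If $m<\epsilon^{-2}$, then $d$ is bounded. The canonical basis with the uniform allocation gives $\ell(1)\ge1$, which suffices. Otherwise, replacing $B$ by $\min(B,\lfloor\epsilon^2m\rfloor)$ only changes the final constant. We may thus assume $1\le B\le\epsilon^2m$. Set
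$$n=m^2,\qquad R=\epsilon m^{3/2}\sqrt B,\qquad\Delta=\frac RB,\qquad\zeta=\frac n\Delta=\frac{\sqrt{mB}}\epsilon\in[3\sqrt m,\,m].$$

Take $h,k,\mathcal U,G$ from Lemma 2, and use the arms $(e_i,u)$. There are at most $m^2e^{CB/\epsilon^2}$ of them. If they do not span $\mathbb R^d$, add a basis of the orthogonal complement of their span, with the same norm. Replacing a draw of an added arm by a draw of a fixed original arm cannot increase the lag, as one sees by projecting onto that span. We may therefore ignore the added arms.

Each phase lasts $P=mk$ rounds, where $n/3\le P\le n/2$. We identify $(\mathbb R^m)^m$ with $\mathbb R^n$ and write $\mathbb B$ for its Euclidean unit ball. The volume $\omega_j$ of the unit ball of $\mathbb R^j$ satisfies $(2/\sqrt j)^j\le\omega_j\le(5/\sqrt j)^j$.

**Step 1: Safe sets.** Call $z=D(W(t)-N(t))$ the *state*. A phase with total weights $x\in P\Lambda$ and draws $N\in P\Lambda\cap\mathbb N^{\mathcal A}$ moves the state to $z+D(x-N)$. Define $S_0=\{z:\|z\|_*\le R\}$ and
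$$S_{b+1}=\big\{z\in S_0:\ \forall x\in P\Lambda\ \ \exists N\in P\Lambda\cap\mathbb N^{\mathcal A},\ \ z+D(x-N)\in S_b\big\}.$$
By induction, these sets are compact and decreasing.

From a state in $S_0\setminus S_{b+1}$, some allocation $x/P$ forces the next state out of $S_b$, whatever the rule draws. If $S_B$ is empty, the state can therefore be forced out of $S_0$ within $B$ phases. Lemma 1 then gives a lag above $R/2$, which proves the theorem.

Suppose, for a contradiction, that $S_B$ is not empty. For $\theta\in G^m$ and $0\le b\le B$, let $H_b(\theta)=\max_{z\in S_b}\langle\theta,z\rangle$. This sequence is non-increasing in $b$ and lies in $[-R,R]$, so one of its $B$ decrements is at most $2\Delta$. We can thus fix $b<B$ such that
$$\Theta=\{\theta\in G^m:\ H_b(\theta)-H_{b+1}(\theta)\le2\Delta\}$$
has normalized product measure at least $e^{-5n}/B\ge e^{-6n}$.

**Step 2: The caps of $S_b$ are large.** Fix $\theta\in\Theta$, and consider the cap
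$$E_\theta=\{y\in S_b:\ \langle\theta,y\rangle\ge H_b(\theta)-3\Delta\}.$$
Let $z\in S_{b+1}$ attain $H_{b+1}(\theta)$. Let $\gamma_{i,u}=h-\theta_i^\top u$, which is nonnegative by (a). Let $u_{ij},u_{ij}'$ be the points given by (c) for $\theta_i$.

For $\xi\in[0,1]^{m\times k}$, let $x(\xi)$ put weight $\xi_{ij}$ on $(e_i,u_{ij})$ and weight $1-\xi_{ij}$ on $(e_i,u_{ij}')$. Then $x(\xi)\in P\Lambda$ and $\gamma^\top x(\xi)\le P/\zeta\le\Delta$. Since $z\in S_{b+1}$, some $N\in P\Lambda\cap\mathbb N^{\mathcal A}$ gives $y=z+D(x(\xi)-N)\in S_b$. The vectors $x(\xi)$ and $N$ have the same mass, so
$$H_b(\theta)\ \ge\ \langle\theta,y\rangle=\langle\theta,z\rangle+\gamma^\top N-\gamma^\top x(\xi)\ \ge\ H_b(\theta)-3\Delta+\gamma^\top N .$$
It follows that $y\in E_\theta$ and $\gamma^\top N\le3\Delta$.

We count the possible vectors $N$. Each satisfies $\exp(-\mathbf 1^\top N-2\zeta\gamma^\top N)\ge e^{-7n}$. On the other hand, (b) and the inequality $(1-s/e)^{-1}\le e^s$ on $[0,1]$ give
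$$\sum_{N\in\mathbb N^{\mathcal A}}e^{-\mathbf 1^\top N-2\zeta\gamma^\top N}=\prod_a\big(1-e^{-1-2\zeta\gamma_a}\big)^{-1}\le e^{16n}.$$
Hence at most $e^{23n}$ vectors $N$ occur as $\xi$ varies.

The set $\{D(x(\xi))\}$ is therefore covered by $e^{23n}$ translates of $E_\theta$. By (c), it is a parallelotope of $P$-dimensional volume at least $4^{-P}$. Thickening it in the $n-P$ orthogonal directions gives
$$\operatorname{vol}(E_\theta+\epsilon m\mathbb B)\ \ge\ e^{-23n}\,4^{-P}(\epsilon m)^{n-P}\omega_{n-P}\ \ge\ e^{-24n}\epsilon^{\,n-P}. \tag{2}$$

**Step 3: There are many separated directions.** Let $\Theta'$ be a maximal subset of $\Theta$ with pairwise Euclidean distances at least $\sqrt{m/B}$. In polar coordinates, the set
$$\big\{(s_1\theta_1,\dots,s_m\theta_m):\ \theta\in\Theta,\ \ 1-B^{-1/2}\le s_i\le1\big\}$$
has volume at least $e^{-6n}(\omega_m/2)^m$, because $(1-B^{-1/2})^m\le1/2$. It is covered by the balls of radius $2\sqrt{m/B}$ centered in $\Theta'$. Therefore
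$$|\Theta'|\ \ge\ \frac{e^{-6n}(\omega_m/2)^m}{\omega_n\,(2\sqrt{m/B})^n}\ \ge\ (c\sqrt B)^n. \tag{3}$$

**Step 4: Packing.** Let $\rho=12R/m$. Take distinct $\theta,\theta'\in\Theta'$, and points $y\in E_\theta$ and $y'\in E_{\theta'}$. Both points lie in $S_b$, so $\langle\theta-\theta',y-y'\rangle\ge-6\Delta$. We also have $\rho\|\theta-\theta'\|^2\ge12\Delta$. Thus
$$\big\langle\theta-\theta',\,(y+\rho\theta)-(y'+\rho\theta')\big\rangle\ge\tfrac\rho2\|\theta-\theta'\|^2 .$$
By the Cauchy–Schwarz inequality, $y+\rho\theta$ and $y'+\rho\theta'$ are at distance at least $\frac\rho2\sqrt{m/B}=6\epsilon m$.

The sets $E_\theta+\rho\theta+\epsilon m\mathbb B$, for $\theta\in\Theta'$, are hence disjoint. Their points have $\|\cdot\|_*$-norm at most $R+12R+\epsilon m^{3/2}\le14R$, so they lie in $14S_0$. Computing $\int e^{-\|z\|_*}dz$ in two ways gives
$$\operatorname{vol}(14S_0)=(14R)^n\,\frac{(m!\,\omega_m)^m}{n!}\le(C\epsilon\sqrt B)^n .$$
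Together with (2) and (3), this yields
$$(c\sqrt B)^n\,e^{-24n}\,\epsilon^{\,n-P}\le(C\epsilon\sqrt B)^n .$$
Hence $\epsilon^{-P}\le C_0^n$ for a universal constant $C_0$. Since $P\ge n/3$, any choice $\epsilon<C_0^{-3}$ gives a contradiction. ∎

## Appendix B. Tracking rule

In B.1 and B.2, we write $\Psi=\Psi_\kappa$.

### B.1 Proof of Lemma 3

Let $\lambda=a^\top(I_d+A(x)/\kappa)^{-1}a$. By the matrix determinant lemma, whenever $1+s\lambda/\kappa>0$,
$$F(s):=\Psi(x+se_a)-\Psi(x)+\vartheta s=q(s)-\kappa\log(1+s\lambda/\kappa),$$
where $q(0)=0$, $q'\le1+\|a\|^2+|\vartheta|\le3$ and $q''\le1/\kappa$.

*Case $\lambda\ge4$.* For $s\in[0,1]$, we have $\kappa\log(1+s\lambda/\kappa)\ge4s/(1+4/\kappa)\ge3s$. Hence $F(1-f)\le0$.

*Case $\lambda<4$.* On $[-1,1]$, we have $1+s\lambda/\kappa\ge3/4$, so $F''\le(1+256/9)/\kappa\le32/\kappa$. Let $\xi=1-f$ with probability $f$, and $\xi=-f$ otherwise. Then $\xi$ is centered with variance at most $1/4$. Taylor's formula gives $\mathbb E F(\xi)\le4/\kappa$, so one of the two values works. ∎

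### B.2 Proof of Lemma 4

We round the arms from the rarest to the most frequent, each on its own time grid. Label the support of $w$ so that $w_1\le\dots\le w_{p'}$, with $p'\le p$. Let $h_j$ be the power of two such that $1\le h_jw_j<2$, and let $h_{p'+1}=1$.

A *$j$-path with bound $\phi$* consists of a partition of $[0,\infty)$ into cells with integer endpoints, and a vector $M(t)$ at each endpoint, with $M(0)=0$. Writing $x(t)=x_0+M(t)-tw$, we require the following.

- Coordinates $1,\dots,j$ of $M(t)$ are integers and are non-decreasing in $t$. The other coordinates equal those of $tw$.
- Each cell $[t,t']$, containing $\nu=\sum_{i\le j}(M_i(t')-M_i(t))$ draws, satisfies
$$\max\{\Psi(x(t)),\Psi(x(t'))\}+8\eta\nu\le\phi. \tag{4}$$

The choice $M(t)=tw$ is a $0$-path on the grid $h_1\mathbb N$, with bound $\Psi(x_0)$. We show how to turn a $(j-1)$-path on $h_j\mathbb N$ into a $j$-path on $h_{j+1}\mathbb N$, while raising the bound by at most $26\eta$. After $p'$ such stages, the lemma follows.

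**Step 1: Rounding arm $j$.** At each grid point where $tw_j$ is not an integer, round it using Lemma 3 with $\vartheta=0$. Before rounding, consecutive values differ by $h_jw_j\in[1,2)$. After rounding, they therefore differ by $0$, $1$, $2$ or $3$. We obtain a $j$-path on $h_j\mathbb N$, and the bound rises by at most $\eta+24\eta$. Call the new bound $\phi$.

**Step 2: Cells with at least two draws.** We claim that a cell of even length with $\nu\ge2$ can be split at its midpoint without changing $\phi$.

Start from $\frac12(M(t)+M(t'))$, where the potential is at most $\phi-8\eta\nu$ by convexity. This vector counts each of the $\nu$ draws with weight $1/2$. Round these weights one at a time, using Lemma 3 with $f=1/2$. The outcome $\xi=1/2$ puts the draw in the first half of the cell, and $\xi=-1/2$ puts it in the second.

Use $\vartheta=0$ for the first draw. For each later draw, use $\vartheta=8\eta\xi'$, where $\xi'$ is the previous outcome. This is allowed since $4\eta\le1$. A repeated outcome then lowers $\Psi$ by at least $\eta$, and a change of outcome raises it by at most $3\eta$. If there are $k$ changes, the total increase is at most
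$$\eta+3k\eta-(\nu-1-k)\eta\le4k\eta .$$
Each half receives at least $k/2$ draws, hence at most $\nu-k/2$. Both halves therefore satisfy (4).

We repeat this until every cell has length $h_{j+1}$ or contains at most one draw.

**Step 3: The remaining cells.** In a cell with no draw, we fill in the points of $h_{j+1}\mathbb N$ by linear interpolation. This preserves (4) by convexity.

Consider a cell with one draw, of arm $a$. For $s\in[0,1]$, let $x_s=(1-s)x(t)+sx(t')$, so that $\Psi(x_s)\le\phi-8\eta$. At relative position $s$, the error is $x_s-se_a$ if the draw has not been made, and $x_s+(1-s)e_a$ if it has. By Lemma 3, at least one of these two vectors has potential at most $\phi-7\eta$.

By convexity, the values of $s$ for which the first vector does form an interval containing $0$. At the new grid points, use the first option inside this interval and the second outside it. The path remains monotone, and its bound is at most $\phi+\eta$. ∎

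### B.3 Proof of Theorem 3

Since $p\ge d\ge2$, we have $16\le\kappa\le8\sqrt{pd}$.

**The reserve.** Lemma 3 gives $\Psi_\kappa(r-2\kappa d\,g)\le4p/\kappa=\sqrt{pd}/4$. We have $A(2\kappa d\,g)=2\kappa I_d$ and $2\kappa d=32\sqrt{pd}$. By (1),
$$A(r)\succeq\kappa I_d,\qquad23\sqrt{pd}\le\mathbf 1^\top r\le41\sqrt{pd}.$$

**The plan.** Let $b=B(t)$, and let $x(t)$ be the difference between $M(t)$ and the cumulated sparse allocations. Raising the parameter at the start of a phase does not increase the potential. Lemma 4 thus gives
$$\Psi_{\kappa\sqrt b}(x(t))\le\sum_{j=1}^b\frac{104p}{\kappa\sqrt j}\le13\sqrt{pdb}.$$
Sparse versions preserve matrices and masses. By (1),
$$A(M(t))\succeq A(W(t))-\kappa\sqrt b\,I_d,\qquad|\mathbf 1^\top M(t)-t|\le21\sqrt{pdb}.$$

**The queue.** The sequence $Q(t)$ is non-decreasing, and $Q(t)$ depends only on $w(1),\dots,w(t)$. Since $\sqrt b\le\lceil\sqrt b\rceil\le2\sqrt b$, the bounds above give
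$$A(Q(t))\succeq A(W(t)),\qquad t\le\mathbf 1^\top Q(t)\le t+103\sqrt{pdb}.$$
The lower bound on $\mathbf 1^\top Q(t)$ shows that the queue is not empty in round $t$. The first $\mathbf 1^\top Q(t)$ draws are exactly those counted by $Q(t)$. Hence $N(t+\Delta_t)\ge Q(t)$, which proves the theorem. ∎

## Appendix C. Sample complexity

### C.1 Proof of Theorem 4 (i)

We use the stopping rule of [1, Proposition 2]. For any $u,c_0>0$, it stops when $A(N(t))\succeq c_0I_d$ and
$$Z(t)>(1+u)\sigma^2\log\frac{\det\big(I_d+A(N(t))/(uc_0)\big)^{1/2}}{\delta},$$
and returns the empirical best arm. Under any sampling rule, the probability that it stops and errs is at most $\delta$.

Draw $d$ linearly independent arms once each. Let $c_0$ be the smallest eigenvalue of their covariates matrix, and let $u=\sigma$. Then track a fixed $w\in\arg\max_\Lambda\psi(\hat\mu_d,\cdot)$ with the rule of Theorem 3.

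Almost surely, $\hat\mu_d$ has a unique best arm and $\psi(\hat\mu_d,w)>0$. The range of $A(w)$ then contains all differences of arms. It also contains an arm, so $A(w)\succ0$. The smallest eigenvalue of $A(N(t))$ thus grows linearly, and $\hat\mu_t\to\mu$ almost surely. Hence $Z(t)$ grows linearly, $\tau$ is finite, and the algorithm is $\delta$-PAC.

Let $t=\lfloor\beta T^\star_\mu\rfloor+1$ and $t'=d+t+\lfloor103d^{3/2}\rfloor$, so that $t'\le\beta T^\star_\mu+105d^{3/2}$. As $\sigma\to0$, both $\hat\mu_d$ and $\hat\mu_{t'}$ tend to $\mu$ in probability. For $\mu'$ near $\mu$ and $A(w)\succ0$,
$$\psi(\mu',w)=\min_{a\ne a_\mu^\star}\frac{(\mu'^\top(a_\mu^\star-a))^2}{2(a_\mu^\star-a)^\top A(w)^{-1}(a_\mu^\star-a)} .$$
Hence $\psi(\mu',w)=(1+o(1))\psi(\mu,w)$ as $\mu'\to\mu$, uniformly in $w$. By Corollary 1,
$$Z(t')\ge t\,\psi(\hat\mu_{t'},w)\longrightarrow t/T^\star_\mu>\beta$$
in probability. The threshold in round $t'$ tends to $\beta$, so $\mathbb P_\mu(\tau\le t')\to1$. ∎

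### C.2 Proof of Theorem 4 (ii)

**Step 1: The instance.** The vectors $v_{ij}=(e_i,e_j)$, for $1\le i,j\le m$, span a space $E$ of dimension $2m-1$. Let
$$\Gamma=\tfrac12\sum_{i,j}v_{ij}v_{ij}^\top,\qquad\mathcal E=\{y\in E:\ yy^\top\preceq\Gamma\}.$$
We have $v_{11}=\sum c_{ij}v_{ij}$ with $c_{ij}=(1_{\{i=1\}}+1_{\{j=1\}})/m-1/m^2$, and $\sum c_{ij}^2=(2m-1)/m^2\le1/2$. By the Cauchy–Schwarz inequality and symmetry, every $v_{ij}$ lies in the ellipsoid $\mathcal E$.

Choose a finite set $\mathcal Y\subset\mathcal E$ whose convex hull contains $\sqrt{1-1/(2m)}\,\mathcal E$, and let $\alpha=(2m^3)^{-1/2}$. In $\mathbb R\times E\cong\mathbb R^d$, take $\mu=(1,0)$ and the arms
$$a^\star=(1,0),\qquad(0,v_{ij}),\qquad(1-\alpha,\alpha y)\ \text{ for }y\in\mathcal Y .$$
For $a\ne a^\star$, the vector $b_a=(a^\star-a)/\mu^\top(a^\star-a)$ equals $(1,-y)$, where $y$ ranges over $\mathcal Y\cup\{v_{ij}\}$. Arm $a$ beats $a^\star$ under $\lambda$ exactly when $(\mu-\lambda)^\top b_a>1$. Therefore
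$$\psi(\mu,x)\ge\tfrac12\quad\Longleftrightarrow\quad A(x)\succeq b_ab_a^\top\ \text{ for all }a\ne a^\star. \tag{5}$$

**Step 2: Fractional weights.** Put weight $m+1$ on $a^\star$, and weight $(1+1/m)/2$ on each $(0,v_{ij})$. The resulting matrix is $\operatorname{diag}(m+1,(1+1/m)\Gamma)$. It satisfies (5), because $(s+s')^2\le(m+1)s^2+(1+1/m)s'^2$. Hence
$$\beta T^\star_\mu\le m^2/2+2m .$$

**Step 3: Integer counts.** Suppose that $N\in\mathbb N^{\mathcal A}$ satisfies (5) and $\mathbf 1^\top N\le m^2$. The $E$-block of $A(N)$ dominates $yy^\top$ for all $y\in\mathcal Y$, and hence for all $y$ in the convex hull of $\mathcal Y$. It therefore dominates $(1-1/(2m))\Gamma$. The arms indexed by $\mathcal Y$ contribute at most $m^2\alpha^2\Gamma=\Gamma/(2m)$ to this block. Thus
$$\sum_{i,j}\big(\tfrac12-N_{ij}\big)v_{ij}v_{ij}^\top\preceq\frac1{2m}\sum_{i,j}v_{ij}v_{ij}^\top .$$
Apply Lemma 1 with $\mathcal U=\{e_1,\dots,e_m\}$. Since $|\frac12-N_{ij}|\ge\frac12$, it gives
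$$\sum_{i,j}N_{ij}\ \ge\ n_0:=\tfrac12m^2+\tfrac12m^{3/2}-m .$$
As $n_0\le m^2$, every $N\in\mathbb N^{\mathcal A}$ with $\mathbf 1^\top N<n_0$ has $\psi(\mu,N)<1/2$.

**Step 4: Change of measure.** Fix such an $N$. There exist $\gamma>0$ and a parameter $\lambda$, with a unique best arm other than $a^\star$, such that $\frac12(\mu-\lambda)^\top A(N)(\mu-\lambda)\le\frac12-2\gamma$.

Let $\mathcal F$ be the event that the algorithm stops with counts $N$ and returns $a^\star$, and that every observed reward is within $\sqrt\sigma$ of its mean under $\mu$. For small $\sigma$, the log-likelihood ratio of $\mu$ to $\lambda$ is at most $(\frac12-\gamma)/\sigma^2$ on $\mathcal F$. Since $\mathbb P_\lambda(\mathcal F)\le\delta=e^{-1/(2\sigma^2)}$, we get
$$\mathbb P_\mu(\mathcal F)\le e^{-\gamma/\sigma^2}\to0 .$$
There are finitely many such $N$. Under $\mu$, the probability of an error tends to $0$, and so does the probability of a deviation above $\sqrt\sigma$ in the first $m^2$ rounds. Hence $\mathbb P_\mu(\tau<n_0)\to0$. By Step 2, $n_0\ge\beta T^\star_\mu+\frac12m^{3/2}-3m$, which concludes the proof. ∎
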